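# System-Independent Indices for Restless Bandits with Arbitrary Resource Constraints and Individual Penalty Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The Whittle index of an arm can be computed without knowing anything about the rest of the system. When several resources are shared, the known policies with guarantees lose this property: they need system-wide prices or the solution of a system-wide linear program. This paper shows that neither is necessary. We introduce the Price-and-Request (PAR) index, which an arm computes from its own model, its own states and the actions it has received. The controller only selects a feasible allocation of maximum total index. For heterogeneous arms that satisfy a coupling condition, PAR meets every individual penalty constraint exactly and is asymptotically optimal. This holds for every family of resource constraints on which Whittle's relaxation is asymptotically valid, and it needs neither indexability nor a global attractor. With $N$ arms and a fixed number of resources, the loss per arm is $O(\sqrt{\ln N/N})$. We also prove that online adaptation cannot be replaced by a finite table. Already with two resources, no system-independent index with finitely many internal states is asymptotically optimal.

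## 1 Introduction

A scheduler in a networked system divides limited resources among users whose states keep changing. The Restless Multi-Armed Bandit (RMAB) is the standard model of this problem, and the Whittle index [19] is its standard solution. Much of the appeal of this index is that it is *system-independent*. A user can compute it without knowing the capacity, the number of users, or who the other users are.

Zamir and Hou [21] asked for an index that keeps this property when every user also has a service requirement. They proposed the Penalty-Optimal Whittle (POW) index for one resource, and named multiple resources and average rewards as open directions. Multiple resources pose a basic difficulty. What a user would pay for one channel depends on the prices of the other channels, and those prices are properties of the whole system. This is why the partial index [20, 23] takes system-wide prices as an input.

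Our goal is a single system-independent rule that works for any number of resources and any pattern of conflicts. Such a rule has two tasks. It must find the right long-run share of each action for each arm. It must also deliver those actions at the right moments, because the value of an action depends on the state. The only information an arm gets about the system is which action it was given.

The PAR index has one term for each task. The *price* term is the marginal long-run value of an action, evaluated at the shares the arm has been receiving. The *request* term is an exponentially distributed bonus on the action the arm wants now. We show that a max-weight controller then has only two options in each slot. Either it grants nearly all requests at nearly optimal shares, or it increases a bounded potential. The second option cannot persist.

The paper makes four contributions.

1. We construct the PAR index. It uses no system parameter, no broadcast price and no common frame boundaries (Section 4).
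2. We prove that PAR is feasible and asymptotically optimal whenever a contention parameter of the resource constraints tends to zero. Otherwise the relaxation itself fails, even for centralized policies (Section 5.1).
3. For linear resource constraints, we bound the total loss by $O(\sqrt{N\ln N})$ with all individual constraints met. Relative to the relaxation, this is optimal up to the logarithm (Section 5.2).
4. We prove that no finite index is asymptotically optimal for two resources, however its values are chosen (Section 6).

## 2 Related work

For one resource, the Whittle index policy is asymptotically optimal under indexability and a global attractor condition, and it can fail without the latter [17]. The analysis of the POW index [21] uses similar conditions. For several resources, Zou et al. [23] introduced the partial index and proved asymptotic optimality for an age-of-information problem. Zamir and Hou [20] learn this index for general arms. Both maintain system-wide prices.

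The strongest guarantees for several resources come from weakly coupled Markov decision processes. Goldsztajn and Avrachenkov [7] obtain a loss of $o(1)$ per arm for identical arms. Zhang, Hong and Wang [22] obtain $O(1/\sqrt N)$ for fully heterogeneous arms. Hong et al. [9] obtain $O(1/N)$ for identical arms under non-degeneracy and local stability. These papers allow state-dependent consumption and need mixing only under particular policies, and in those respects they are more general than ours. However, they solve a linear program for the whole system, treat a fixed number of linear constraints, and have no individual constraints. The distributed algorithm of Wei, Yu and Neely [18] uses global multipliers and enforces the resource constraints only on average.

Several of our ingredients are borrowed.

- The controller is the max-weight scheduler of Tassiulas and Ephremides [16].
- The price term follows gradient scheduling [15], and the debts are virtual queues [2, 13]. In those works a user's utility depends on its service rates, not on a controlled state.
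- Generating requests from a simulated copy of the arm is the idea of Hong, Xie, Chen and Wang [8]. Their simulated policy comes from the system-wide program.
- The contention parameter is modeled on contention resolution schemes [4].
- Lemma 2 combines an exponential-moment bound in the style of Maurey [11] with a union bound over dual prices, as in [1, 10].
- Section 6 is in the spirit of Nisan and Segal [14], who show that verifying efficiency reveals prices.

## 3 System Model and Problem Formulation

We write $\vec x$ for $[x_1,x_2,\dots]$, $\Delta(A)$ for the distributions on $A$, and $\mathbf e_a$ for the point mass at $a$. We also write $\langle f,y\rangle=\sum_i f(i)y(i)$ and $\operatorname{osc}f=\max f-\min f$.

There are $N$ arms. Arm $n$ has a finite state space $S_n$ and a set $A_n$ of at most $k$ actions, where $k\ge2$. Under action $a$ in state $s$, it earns $r_n(s,a)\in[0,1]$, incurs penalties $g_n(s,a)\in[0,1]^J$, and moves according to $P_n(\cdot|s,a)$. Given the actions, the arms move independently. Arm $n$ has penalty budgets $B_n\in[0,1]^J$, and we put $h_n=g_n-B_n$.

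In each slot the controller must choose $\vec a_t$ from a nonempty set $\mathcal F\subseteq\prod_nA_n$. This set is arbitrary. Let

$$\mathrm{Rew}(T)=\frac1T E\sum_{t<T}\sum_n r_n(s_{n,t},a_{n,t}).$$

The problem is

$$\textbf{SYSTEM:}\quad \max\ \liminf_{T}\mathrm{Rew}(T)\quad\text{s.t.}\quad \limsup_T\frac1T E\sum_{t<T}h_n(s_{n,t},a_{n,t})\le0\ \ \forall n,\qquad \vec a_t\in\mathcal F\ \ \forall t .$$

We say that the constraints hold *almost surely* if the penalty inequalities hold with probability one when the expectation is removed.

The main special case is a *packing system* with $d$ resources and capacities $C\in\mathbb R_+^d$. Action $a$ of arm $n$ consumes $c_n(a)\in\mathbb R_+^d$, an idle action $0$ consumes nothing, and $\mathcal F=\{\vec a:\sum_nc_n(a_n)\le C\}$.

We assume throughout that two copies of an arm can be made to meet when they receive the same actions.

**Assumption 1 (Coupling).** For each arm there are a number $L_n\ge1$, a function $D_n:S_n^2\to[0,L_n-1]$, and couplings $Q_n(\cdot,\cdot|s,\hat s,a)$ of $P_n(\cdot|s,a)$ and $P_n(\cdot|\hat s,a)$, such that

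$$E_{Q_n}D_n(s',\hat s')\le D_n(s,\hat s)-\mathbb I(s\ne\hat s)\qquad\text{for all }s,\hat s,a.$$

Let $L=\max_nL_n$. This is a version of the synchronization assumption of [8] that is uniform over actions. Suppose that, for each action, any two rows of the transition matrix overlap in mass at least $\rho>0$. Then the assumption holds with maximal couplings and $D_n=\mathbb I(s\neq\hat s)/\rho$. In particular, it holds for all arms with positive transition probabilities. Section 7 gives further examples.

Now let the two copies take actions $a$ and $\hat a$. Move them by $Q_n$ if $a=\hat a$, and independently otherwise. In both cases,

$$\mathbb I\big((s,a)\ne(\hat s,\hat a)\big)\le D_n(s,\hat s)-E\,D_n(s',\hat s')+L_n\,\mathbb I(a\ne\hat a).\tag{1}$$

## 4 A New Index Policy

### 4.1 Relaxation

Let $Y_n$ be the set of distributions $y$ on $S_n\times A_n$ that satisfy $\sum_ay(s',a)=\sum_{s,a}P_n(s'|s,a)y(s,a)$ for all $s'$. Write $\bar y$ for the action marginal of $y$.

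Let $\mathcal P\subseteq\prod_n\Delta(A_n)$ be a closed convex set that contains $[\mathbf e_{a_1},\dots,\mathbf e_{a_N}]$ for every $\vec a\in\mathcal F$. The convex hull is one choice. For packing systems we take $\mathcal P=\{\vec x:\sum_n\langle c_n,x_n\rangle\le C\}$. For a margin $\xi\ge0$, define

$$\textbf{SYS-Relaxed}(\xi):\quad R(\xi)=\max_{y_n\in Y_n}\sum_n\langle r_n,y_n\rangle\quad\text{s.t.}\quad\langle h_{n,j},y_n\rangle\le-\xi\ \ \forall n,j,\qquad[\bar y_n]\in\mathcal P .$$

Take any policy that is feasible for **SYSTEM**. Every limit point of its expected state-action frequencies is feasible for **SYS-Relaxed**$(0)$. Hence $R(0)$ is an upper bound on the optimal reward.

One fixed number per state cannot in general implement a solution of the relaxation. Consider two one-state arms that share one unit of one resource. The first has $r=g=a$ and $B=1/2$. The second has $r=a/2$ and no constraint. Their POW indices are $1$ and $1/2$, so the first arm is always served and uses twice its budget, at every scale. This example has global attractors and a strict index separator. Theorem 1 of [21] therefore needs a further hypothesis, and we do not use it.

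### 4.2 The Price-and-Request Index Policy

**Definition 1 (System-independent index).** Such an index produces a vector $I_{n,t}\in\mathbb R^{A_n}$ in each slot. It uses only the model of arm $n$, the states and past actions of that arm, and private randomness. The controller chooses

$$\vec a_t\in\arg\max_{\vec a\in\mathcal F}\sum_nI_{n,t}(a_n),$$

with ties broken arbitrarily.

Fix an integer $H\ge2$ and set

$$\epsilon=1/H,\qquad\sigma=\epsilon^2,\qquad\eta=\epsilon^5,\qquad\theta=\epsilon^9 .$$

Section 5.3 removes this parameter. Arm $n$ keeps a running average $x_n\in\Delta(A_n)$ of the actions it has received, and a debt vector $\mu_n\in\mathbb R_+^J$. Given $(x,\mu)$, it sets

$$w=L_n(1+\|\mu\|_1),\qquad f=(r_n-\mu\cdot h_n)/w,$$

so that $\|f\|_\infty\le1$ and $\operatorname{osc}f\le1/L_n$. It then solves

$$\textbf{Arm-}n:\qquad F_f(x)=\max_{y\in Y_n}\ \langle f,y\rangle-\frac{1}{2\sigma}\|\bar y-x\|_2^2 .$$

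We call a maximizer $y$ the *plan*, and $p=(\bar y-x)/\sigma$ the *price vector*.

**Definition 2 (PAR index).** Let $\hat a$ be the action of a simulated copy of the arm that follows the plan. We call $\hat a$ the *request*. Let $U$ be exponential with mean one. The PAR index of action $a$ is

$$I(a)=w\,\big[\,p(a)+U\,\mathbb I(a=\hat a)\,\big].$$

**Algorithm 1 (PAR, run separately by each arm).** The arm divides time into frames of $H$ slots. Frames of different arms need not be aligned.

*At the start of a frame:*

1. Compute $w,f,y,p$ from the snapshot of $(x,\mu)$ taken at the start of the *previous* frame. Then take a new snapshot.
2. Draw a fresh simulated state $\hat s$ from the state marginal of $y$.

*In each slot:*

3. Draw $\hat a\sim y(\cdot|\hat s)$ and a fresh $U$. Report the PAR index and receive an action $a$.
4. Set $x\leftarrow(1-\eta)x+\eta\,\mathbf e_a$ and $\mu\leftarrow(\mu+\theta h_n(s,a))^+$.
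5. Observe the next state $s'$. If $a=\hat a$, draw $\hat s'$ from $Q_n(\cdot,\cdot|s,\hat s,a)$ conditioned on $s'$. Otherwise draw it independently from $P_n(\cdot|\hat s,\hat a)$.

The delay in step 1 makes the requests of different arms conditionally independent. Unless stated otherwise, all initial states, memories and frame offsets are arbitrary.

### 4.3 Calculating the PAR Index

**Arm-**$n$ is a concave quadratic program in $|S_n||A_n|$ variables, and it is solved once per frame. The controller solves one max-weight problem per slot. When each action uses one channel, this is a bipartite matching problem. The next lemma shows that $p$ is a bounded marginal value.

**Lemma 1.** *The following hold.*

*(a) $\langle f,y'\rangle\le\langle f,y\rangle+\langle p,\bar y'-\bar y\rangle$ for every $y'\in Y_n$.*

*(b) $\operatorname{osc}p\le1$, $\|p\|_\infty\le1$ and $\|\bar y-x\|_1\le k\sigma$.*

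*(c) $\nabla F_f(x)=p$, and $\nabla F_f$ is $1/\sigma$-Lipschitz. On $\Delta(A_n)$, we have $|F_f|\le1$ and $|F_f-F_{f'}|\le\|f-f'\|_\infty$.*

*Proof.* Part (a) is the first-order optimality condition.

For (b), suppose $p\ne0$. Let $a$ maximize $p$ and let $b$ minimize it. The entries of $p$ sum to zero, so $p(a)>0$ and hence $\bar y(a)>0$. Run one copy of the arm in the stationary law $y$. Let a second, coupled copy take the same actions, except that it takes $b$ in place of $a$. A limit point $y'\in Y_n$ of its expected frequencies has $\bar y'=\bar y+\bar y(a)(\mathbf e_b-\mathbf e_a)$. Averaging (1) over time gives $\langle f,y'\rangle\ge\langle f,y\rangle-\bar y(a)$. Part (a) now yields $p(a)-p(b)\le1$, and the other two bounds follow.

For (c), $-F_f$ is the Moreau envelope of the closed convex function $x\mapsto-\max\{\langle f,y\rangle:y\in Y_n,\ \bar y=x\}$. This gives the claims about the gradient [12]. Every $x\in\Delta(A_n)$ is the action marginal of some $y\in Y_n$, obtained by drawing actions from $x$ regardless of the state. Hence $|F_f|\le1$. The last bound is immediate. ∎

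## 5 Asymptotic Optimality of the PAR Index Policy

Throughout, $M_0$ is a constant that depends only on $k$ and $J$.

### 5.1 Arbitrary Resource Constraints

**Definition 3 (Contention).** The contention $\gamma$ of $(\mathcal F,\mathcal P)$ is the least number with the following property. For every $\vec x\in\mathcal P$, independent requests $\hat a_n\sim x_n$ can be coupled with a random $\vec a\in\mathcal F$ such that $P(a_n\ne\hat a_n)\le\gamma$ for every $n$.

**Theorem 1.** *Let $\delta\ge L(10\sqrt\gamma+M_0\epsilon)$, and suppose that **SYS-Relaxed**$(\delta)$ is feasible. Under PAR, all penalty constraints hold almost surely. Moreover, for every multiple $T$ of $\epsilon^{-7}$,*

$$\mathrm{Rew}(T)\ \ge\ R(\delta)-\delta N-\frac{\sum_n\|\mu_{n,0}\|_2^2}{2\epsilon^{9}T}.$$

*Proof outline.* Appendix A shows that, in one slot, suboptimal shares and denied requests both force the allocation to move in the direction of the prices. Appendix B shows that this movement averages to almost zero, because the prices are gradients of bounded functions. A drift argument for the debts completes the proof in Appendix C. ∎

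Suppose the relaxation is feasible with a fixed margin $\xi\ge\delta$. Mixing solutions gives $R(\delta)\ge R(0)-\delta N/\xi$. The long-run loss per arm is then at most $\delta(1+1/\xi)$, which tends to zero with $\gamma$ and $\epsilon$ for the least admissible $\delta$. The time needed does not depend on $N$. Since the initial condition is arbitrary, the bound applies afresh after arms join or leave, or after $\mathcal F$ changes.

The condition $\gamma\to0$ is exactly what the relaxation itself requires.

**Proposition 1.** *For every $(\mathcal F,\mathcal P)$ and every $0\le\xi<\gamma$, there are arms with $L=2$ and $J=1$ such that **SYS-Relaxed**$(\xi)$ is feasible but no policy is feasible for **SYSTEM**.*

*Proof.* Choose $\vec x\in\mathcal P$ for which no coupling in Definition 3 achieves $\xi$. Let the states of arm $n$ be i.i.d. with law $x_n$, and put $g_n=\mathbb I(a\neq s)$ and $B_n=\xi$. The rule $a=s$ satisfies the relaxation with margin $\xi$. Under a feasible policy, a limit point of the time-averaged law of $(\vec s_t,\vec a_t)$ would be a coupling that achieves $\xi$. ∎

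### 5.2 Linear Resource Constraints

For packing systems, the same index has a sharper guarantee.

**Theorem 2.** *Consider PAR in a packing system with $d$ resources.*

*(a) Suppose there are no penalty constraints. For arbitrary consumptions and capacities, and every multiple $T$ of $\epsilon^{-7}$,*

$$\mathrm{Rew}(T)\ge R(0)-13L\sqrt{dN\ln(ekN)}-M_0L\epsilon N .$$

*(b) Suppose that $c_n(a)\in[0,1]^d$, that all capacities are at least $\alpha N$ with $\alpha>0$, and that **SYS-Relaxed**$(\xi)$ is feasible for some $\xi>0$. Let the initial debts lie in $[0,1]^J$. There is a constant $M=M(k,J,L,d,\alpha,\xi)$ such that the following hold when $N\ge M$ and $\epsilon\le1/M$:*

- *All penalty constraints hold almost surely.*
- *$E\sum_{t<T}h_{n,j}(s_{n,t},a_{n,t})\le M\epsilon^{-9}\ln N$ for all $n$, $j$ and $T$.*
- *$\mathrm{Rew}(T)\ge R(0)-M(\sqrt{N\ln N}+\epsilon N)$ for all $T\ge\epsilon^{-10}$.*

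*Proof outline.* The total demand fluctuates on the scale $\sqrt N$. Nevertheless, with exponential bonuses these fluctuations reduce the max-weight objective by only $O(d\ln(kN))$ times the largest weight (Lemma 2). This gives (a). For (b), we show that an arm with a large debt obtains nearly everything it requests, which bounds the largest weight. Appendix D contains the full proof. ∎

The order $\sqrt{dN}$ cannot be improved relative to $R(0)$. Split the arms into $d$ equal groups of even size, and give each group its own resource of capacity $N/(2d)$. Let the states be i.i.d. fair bits and let $r=sa$. Then $R(0)=N/2$, while any policy earns at most

$$d\,E\min\{\mathrm{Bin}(N/d,1/2),\,N/(2d)\}=N/2-\Omega(\sqrt{dN}).$$

### 5.3 Removing the Parameter

In *staged PAR*, an arm passes through stages $i=2,3,\dots$ according to its own age. Stage $i$ lasts $i^{11}$ slots, uses $\epsilon=1/i$, and starts with zero debt. Arms may have different ages. This is a single rule with nothing to tune.

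**Corollary 1.** *Staged PAR is feasible for **SYSTEM** in each of the following cases.*

*(a) **SYS-Relaxed**$(\delta)$ is feasible for some $\delta>10L\sqrt\gamma$. The long-run reward is then at least $R(\delta)-\delta N$.*

*(b) The system is as in Theorem 2(b), with $N\ge M$. The long-run reward is then at least $R(0)-M\sqrt{N\ln N}$.*

The proof is in Appendix E.

## 6 Finite Indices Cannot Handle Two Resources

The Whittle and POW indices are finite tables, whereas PAR adapts online. We now show that finite tables do not suffice, even with memory and randomization.

**Definition 4 (Finite index).** A finite index for an arm has a finite set $\mathcal M$ of internal states. Each $m\in\mathcal M$ has a physical state $s(m)$ and an index vector $I_m$. Given $m$ and the received action $a$, the next internal state $m'$ is drawn from a fixed law under which $s(m')\sim P(\cdot|s(m),a)$. These draws are independent across arms.

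Consider arms with actions $\{0,1,2\}$, where action $j\ne0$ uses one unit of resource $j$. As in the fluid scaling of [21], take $K$ copies of each of two arms, with capacities $\alpha K$ and $(1-\alpha)K$.

**Definition 5 (Fluid optimality).** Indices for the two arms are fluid optimal if

$$\limsup_{T\to\infty}\ \limsup_{K\to\infty}\ \frac{R(0)-\mathrm{Rew}(T)}{K}\le0$$

for every tie-breaking rule and all initial conditions whose memories come from a fixed finite set.

Staged PAR is fluid optimal for all unconstrained arms that satisfy Assumption 1 (Appendix E).

**Theorem 3.** *Assign a finite index, in any way, to every unconstrained arm with at most four states and $L\le3$. Then there are two such arms and an $\alpha\in(0,1)$ for which these indices are not fluid optimal.*

*Proof outline.* We construct two families of arms. The first is parameterized by lines in the plane and the second by points. The first arm should be served exactly when the point lies below the line. Fluid optimal finite indices would decide this relation by a bounded number of comparisons, each between a number attached to the line and a number attached to the point. An incidence bound of Basit et al. [3] rules this out. Appendix F contains the full proof. ∎

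## 7 Applications

**Scheduling problems.** The three applications in [21] satisfy Assumption 1 when both copies use the same channel randomness. In each case, take $D_n$ to be the largest expected meeting time over all ways of choosing the common actions.

- Throughput maximization with activation constraints has i.i.d. states, so $L=2$.
- In remote sensing, the two ages agree after a delivery or once both reach the cap of 30, so $L=30$.
- With service regularity constraints and i.i.d. channel states, the copies meet within nine slots, so $L=10$.

The same values apply with several heterogeneous channels. Theorem 2 therefore covers the multi-channel versions of all three problems.

**Networks with many cells.** Suppose that each action uses at most $b$ resources, in amounts at most one, and that every capacity is at least $C_{\min}\ge2$. Let $\beta=\sqrt{10\ln(bC_{\min})/C_{\min}}$, and assume $\beta\le1$. Drop each request independently with probability $\beta$. Then drop every request that uses an overloaded resource.

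After the first step, the load of the other arms on resource $j$ has mean at most $(1-\beta)C_j$ and variance at most $C_j$. By Bernstein's inequality, it exceeds $C_j-1$ with probability at most $e^{-\beta^2C_j/10}$. Hence $\gamma\le\beta+1/C_{\min}$. By Theorem 1, PAR is asymptotically optimal as the capacities grow, uniformly in the numbers of users and resources.

## 8 Conclusion

System-independent indices exist well beyond a single resource. One rule, combined with max-weight scheduling, meets individual constraints exactly and is asymptotically optimal wherever the relaxation is asymptotically valid. Finite tables cannot achieve this once there are two resources.

The results assume known models, Assumption 1, and resource use that depends on the action alone. The convergence times are independent of $N$, but they are high powers of $1/\epsilon$. We have not optimized them or tested the policy in simulation. Faster step sizes, state-dependent consumption, and learning the plan from data remain open.

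## Appendix A. Analysis of One Slot

Subtracting a constant from each index vector shows that the controller attains

$$\Phi=\max_{\vec a\in\mathcal F}\sum_nw_n\big[p_n(a_n)-U_n\mathbb I(a_n\ne\hat a_n)\big].$$

For positive weights $\vec w$, write $W=\sum_nw_n$ and $w_{\max}=\max_nw_n$. Define

$$\Gamma(\vec w)=\sup\Big\{\sum_nw_n\langle p_n,x_n\rangle-E\Phi\ :\ \vec x\in\mathcal P,\ \operatorname{osc}p_n\le1\ \forall n\Big\},$$

where the variables $\hat a_n\sim x_n$ and $U_n\sim\mathrm{Exp}(1)$ are all independent.

The function $\Gamma$ is nonnegative and positively homogeneous. It is also nondecreasing: if $\vec w\le\vec w'$, use the prices $p_nw_n/w_n'$ with the weights $\vec w'$.

**Lemma 2.** *(a) $\Gamma(\vec w)\le2\gamma W\le2W$. (b) In a packing system, $\Gamma(\vec w)\le\kappa\,w_{\max}$, where $\kappa=3d\ln(ekN)$.*

*Proof.* (a) Evaluate the objective at the allocation from Definition 3, drawn independently of $\vec U$. Arm $n$ loses at most $w_n\gamma$ in each of its two terms.

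(b) By monotonicity and homogeneity, we may assume that every $w_n=1$. Put $v_n(a)=p_n(a)-U_n\mathbb I(a\ne\hat a_n)$ and $U_*=\max_nU_n$.

*Rounding.* The linear program $\max_{\vec z\in\mathcal P}\sum_n\langle v_n,z_n\rangle$ has an optimal vertex with at most $N+d$ nonzero entries. So at most $d$ arms are fractional. Idling those arms gives an element of $\mathcal F$ and loses at most $d(1+U_*)$. By duality,

$$\Phi\ge\min_{\lambda\ge0}\psi(\lambda)-d(1+U_*),\qquad\psi(\lambda)=\lambda\cdot C+\sum_n\max_a\big[v_n(a)-\lambda\cdot c_n(a)\big].$$

*A fixed dual price.* For $\lambda\in\mathbb R^d$, let

$$m_n=\max_a[p_n(a)-\lambda\cdot c_n(a)],\qquad\ell_n(a)=m_n-p_n(a)+\lambda\cdot c_n(a)\ge0.$$

The $n$th maximum in $\psi$ equals $m_n-\min\{\ell_n(\hat a_n),U_n\}$. For $\lambda\ge0$, the inequality $\sum_n\langle c_n,x_n\rangle\le C$ therefore gives

$$\sum_n\langle p_n,x_n\rangle-\psi(\lambda)\le\sum_nZ_n(\lambda),\qquad Z_n(\lambda)=\min\{\ell_n(\hat a_n),U_n\}-\langle\ell_n,x_n\rangle .$$

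Note that $Z_n\le U_*$. For a constant $\ell\ge0$, direct integration gives $Ee^{\min\{\ell,U\}}=1+\ell$. Hence, for every fixed $\lambda\in\mathbb R^d$,

$$Ee^{Z_n(\lambda)}=(1+\langle\ell_n,x_n\rangle)\,e^{-\langle\ell_n,x_n\rangle}\le1.\tag{2}$$

*The optimal dual price.* Consider the equations

$$\lambda_j=0\qquad\text{and}\qquad\lambda\cdot(c_n(a)-c_n(b))=v_n(a)-v_n(b).$$

There are at most $Nk^2+d$ of them, and their left sides are deterministic. They cut the nonnegative orthant into pointed polyhedra on which $\psi$ is affine. So some minimizer of $\psi$ is the solution $\lambda^{\mathcal B}$ of a set $\mathcal B$ of $d$ linearly independent equations. The possible sets $\mathcal B$ form a deterministic family of size at most $\binom{Nk^2+d}{d}\le(Nk^3)^d$.

Fix $\mathcal B$. The vector $\lambda^{\mathcal B}$ depends only on the variables of the at most $d$ arms that appear in $\mathcal B$. Let $\Sigma_{\mathcal B}$ be the sum of $Z_n(\lambda^{\mathcal B})$ over all the other arms. Conditioning on the arms in $\mathcal B$ and using (2) gives $Ee^{\Sigma_{\mathcal B}}\le1$. By Jensen's inequality, $E\max_{\mathcal B}\Sigma_{\mathcal B}\le d\ln(Nk^3)$.

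The arms in $\mathcal B$ contribute at most $dU_*$. Since $EU_*\le1+\ln N$,

$$\sum_n\langle p_n,x_n\rangle-E\Phi\le d\ln(Nk^3)+d+2d(1+\ln N)=\kappa.\qquad∎$$

**Lemma 3.** *Let $\vec x,\vec x^\circ\in\mathcal P$ and $\operatorname{osc}p_n\le1$. Let the variables $\hat a_n$ and $U_n\sim\mathrm{Exp}(1)$ all be independent, with the law of $\hat a_n$ within $\ell_1$-distance $\rho$ of $x_n$. Let $\vec a$ be a random allocation whose expected objective is at least $E\Phi-\chi$. Then, for $0<\beta\le1/2$,*

$$\beta\sum_nw_n\big[\langle p_n,x_n^\circ-x_n\rangle+P(a_n\ne\hat a_n)\big]\le E\sum_nw_n\langle p_n,\mathbf e_{a_n}-x_n\rangle+2\Gamma(\vec w)+\chi+(5\beta^2+\rho)W .$$

*Proof.* Couple each $\hat a_n$ maximally with a variable $\tilde a_n\sim x_n$, independently across arms and of $\vec U$. Using $\tilde a_n$ as the request changes $E\Phi$ by at most $\rho W$.

Let $\tau=-\ln(1-\beta)\le2\beta$. If $U_n>\tau$, put $(a_n',U_n')=(\tilde a_n,U_n-\tau)$. Otherwise draw $(a_n',U_n')$ afresh from $x_n^\circ\otimes\mathrm{Exp}(1)$. By the memoryless property, these pairs are independent with laws $x_n'\otimes\mathrm{Exp}(1)$, where $\vec x'=(1-\beta)\vec x+\beta\vec x^\circ\in\mathcal P$. For every action $a$,

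$$U_n\mathbb I(a\ne\tilde a_n)\le2U_n'\mathbb I(a\ne a_n')+\tau\,\mathbb I(U_n\le\tau)+\tau\,\mathbb I(U_n'\le\tau).$$

Each of the last two terms has mean $\tau\beta\le2\beta^2$. Apply the definition of $\Gamma$ at $\vec x'$, with weights $2w_n$ and prices $p_n/2$. This gives

$$E\Phi\ge\sum_nw_n\langle p_n,x_n'\rangle-2\Gamma(\vec w)-(4\beta^2+\rho)W .$$

On the other hand, $U_n\mathbb I(a_n\ne\hat a_n)\ge\beta\,\mathbb I(a_n\ne\hat a_n)-\beta\,\mathbb I(U_n\le\beta)$. Hence

$$E\Phi-\chi\le\sum_nw_n\big[E\,p_n(a_n)-\beta P(a_n\ne\hat a_n)\big]+\beta^2W .$$

Combining the last two displays proves the lemma. ∎

## Appendix B. Analysis of One Block

Divide time into blocks of $T_1=\epsilon^{-7}$ slots. Let $\mathcal H_t$ be the history before slot $t$, including $\vec s_t$, $\vec x_t$ and $\vec\mu_t$.

Fix a block that starts at $t_0$, and condition on $\mathcal H_{t_0}$. Let $\mu_n$ be the debt at $t_0$, and let $w_n$ and $f_n$ be computed from $\mu_n$. Let $q_n$ be the expected empirical distribution of $(s_{n,t},a_{n,t})$ over the block. In this appendix, the constants in $O(\cdot)$ depend only on $k$ and $J$.

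**Lemma 4.** *(a) If $y_n^\circ\in Y_n$ and $[\bar y_n^\circ]\in\mathcal P$, then*

$$\sum_n\langle r_n-\mu_n\cdot h_n,\ y_n^\circ-q_n\rangle\le7\sqrt{W\,\Gamma(\vec w)}+O(\epsilon)W .$$

*(b) Consider a packing system with $c_n(a)\in[0,1]^d$ and all capacities at least $C_{\min}\ge4$. Suppose $J\epsilon^2\le1$. Then, for every arm $n$ and every $y_n^\circ\in Y_n$,*

$$\langle r_n-\mu_n\cdot h_n,\ y_n^\circ-q_n\rangle\le20\sqrt{d\,w_nW/C_{\min}}+O(\epsilon)w_n .$$

*Proof.* Let $\mathcal T$ be the block without its first $2H$ slots. For $t\in\mathcal T$, let $w_{n,t},f_{n,t},y_{n,t},p_{n,t}$ be the quantities in use at slot $t$. The current frame of arm $n$ began at some $t_n\in(t-H,t]$. These quantities come from the snapshot at time $t_n-H\in(t_0,t-H]$, so they are $\mathcal H_{t-H}$-measurable.

*Step 1: Independence.* We claim that, given $\mathcal H_{t-H}$, the pairs $(\hat s_{n,t},\hat a_{n,t})$ are independent with laws $y_{n,t}$.

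We show by induction on $t'\in(t-H,t]$ that this holds at time $t'$ for the arms with $t_n\le t'$. Condition on everything up to and including the allocation in slot $t'$. Whatever that allocation is, the next simulated states are independent with laws $P_n(\cdot|\hat s_{n,t'},\hat a_{n,t'})$. Each $y_{n,t}$ is stationary, so the product law is preserved. An arm that starts its frame joins with a fresh independent sample. This proves the claim.

*Step 2: Slow variables.* The path of the debt of arm $n$ over the block has $\ell_1$-length at most $J\theta T_1=J\epsilon^2$. The map $\mu\mapsto f$ is 2-Lipschitz from $\ell_1$ to $\ell_\infty$. So on $\mathcal T$,

$$|w_{n,t}-w_n|\le J\epsilon^2w_n,\qquad\|f_{n,t}-f_n\|_\infty=O(\epsilon^2),\qquad\sum_t\|f_{n,t+1}-f_{n,t}\|_\infty=O(\epsilon^2).$$

By monotonicity, homogeneity and Lemma 2(a), it follows that $\Gamma(\vec w_t)\le\Gamma(\vec w)+O(\epsilon^2)W$.

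Next, $\vec x_{t-H}$ is a convex combination of $\vec x_{t_0}$, with weight $(1-\eta)^{t-H-t_0}$, and a weighted average $\vec x'_t$ of feasible allocations. Thus $\vec x_t'$ lies in $\mathcal P$ and is $\mathcal H_{t-H}$-measurable. By Lemma 1(b), both $x_{n,t}$ and $\bar y_{n,t}$ are within $\ell_1$-distance

$$\rho_t=2(1-\eta)^{t-H-t_0}+2H\eta+k\sigma$$

of $x'_{n,t}$. Moreover, $\sum_{t\in\mathcal T}\rho_t=O(\epsilon^2T_1)$.

*Step 3: The potential.* The vector $p_{n,t}$ is the gradient of $F_{f_{n,t}}$ at a point within $O(H\eta)$ of $x_{n,t}$. By Lemma 1(c),

$$\eta\langle p_{n,t},\mathbf e_{a_{n,t}}-x_{n,t}\rangle\le F_{f_{n,t}}(x_{n,t+1})-F_{f_{n,t}}(x_{n,t})+O(H\eta^2/\sigma).$$

By Lemma 1(c) and Step 2, the differences on the right sum to $O(1)$ over $\mathcal T$. Since $1/\eta=\epsilon^2T_1$ and $H\eta/\sigma=\epsilon^2$, we obtain, on every sample path,

$$\sum_{t\in\mathcal T}w_{n,t}\langle p_{n,t},\mathbf e_{a_{n,t}}-x'_{n,t}\rangle\le O(\epsilon^2T_1)\,w_n.\tag{3}$$

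Here Step 2 was used to replace $w_n$ by $w_{n,t}$ and $x_{n,t}$ by $x'_{n,t}$.

*Step 4: Rewards.* Lemma 1(a) and Steps 1 and 2 give

$$\langle f_n,y_n^\circ\rangle\le E[f_n(\hat s_{n,t},\hat a_{n,t})\,|\,\mathcal H_{t-H}]+\langle p_{n,t},\bar y_n^\circ-x'_{n,t}\rangle+\rho_t+O(\epsilon^2).$$

Now sum (1) over the slots of $\mathcal T$ in one frame. Since $\operatorname{osc}f_n\le1/L_n$,

$$E\sum_t\big[f_n(\hat s_{n,t},\hat a_{n,t})-f_n(s_{n,t},a_{n,t})\big]\le1+\sum_tP(a_{n,t}\ne\hat a_{n,t}).$$

There are $O(\epsilon T_1)$ frames, and $2H=O(\epsilon T_1)$ slots were omitted. Therefore

$$w_n\langle f_n,y_n^\circ-q_n\rangle\le\frac1{T_1}E\sum_{t\in\mathcal T}w_{n,t}\big[\langle p_{n,t},\bar y_n^\circ-x'_{n,t}\rangle+\mathbb I(a_{n,t}\ne\hat a_{n,t})\big]+O(\epsilon)w_n.\tag{4}$$

*Step 5: Part (a).* Sum (4) over $n$. In each slot, apply Lemma 3 conditionally on $\mathcal H_{t-H}$, with $\vec x=\vec x'_t$ and $\chi=0$. Then use (3). The left side of (a) is at most

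$$\frac{2\Gamma(\vec w)+O(\epsilon^2)W}{\beta}+5\beta W+O(\epsilon)W .$$

Take $\beta=\sqrt{\Gamma(\vec w)/W}+\epsilon$. If this exceeds $1/2$, then (a) holds anyway, because its left side is at most $W<2\beta W$.

*Step 6: Part (b).* Fix a slot and an arm $n$. Suppose the other arms use more than $C_j-1$ units of resource $j$. Greedily form disjoint groups of those arms, each using an amount in $[1,2)$ of this resource. We obtain more than $(C_j-2)/2\ge C_{\min}/4$ groups. Idle the group with the smallest sum of $\operatorname{osc}I_{m,t}$.

After doing this for every such resource, arm $n$ can take any action. The controller's choice was optimal, so

$$\max_aI_{n,t}(a)-I_{n,t}(a_{n,t})\le\frac{4d}{C_{\min}}\sum_mw_{m,t}(1+U_{m,t}).$$

The conditional mean of the right side is at most $\chi=16dW/C_{\min}$.

Apply Lemma 3, with this $\chi$, to arm $n$ alone, taking $\mathcal F=A_n$ and $\mathcal P=\Delta(A_n)$. That system has $\gamma=0$ and hence $\Gamma=0$. The argument of Step 5 now gives the bound $7\sqrt{w_n\chi/2}+O(\epsilon)w_n$, which implies (b). ∎

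## Appendix C. Proof of Theorem 1

A prime denotes the value at the end of the block. In one slot, $\|\mu_{n,t}\|_2^2$ increases by at most $2\theta\mu_{n,t}\cdot h_n(s_{n,t},a_{n,t})+J\theta^2$. Within the block, $\|\mu_{n,t}-\mu_n\|_1\le J\epsilon^2$. Hence

$$E\|\mu_n'\|_2^2-\|\mu_n\|_2^2\le2\epsilon^2\,\mu_n\cdot\langle h_n,q_n\rangle+3J\epsilon^4.\tag{5}$$

Let $\Theta=\sum_n\|\mu_n\|_2^2/(2\epsilon^2)$. Apply Lemma 4(a) to an optimal solution of **SYS-Relaxed**$(\xi)$, for any feasible $\xi\ge0$. Together with (5) and $W\ge N$, this gives

$$E\Theta'-\Theta\le\sum_n\langle r_n,q_n\rangle-R(\xi)-\xi\sum_n\|\mu_n\|_1+7\sqrt{W\Gamma(\vec w)}+M_0\epsilon W.\tag{6}$$

We fix $M_0$ large enough for (6) and for the error term in Lemma 4(b).

By Lemma 2(a), the last two terms of (6) total at most

$$(10\sqrt\gamma+M_0\epsilon)W\le\delta\Big(N+\sum_n\|\mu_n\|_1\Big).$$

Taking $\xi=\delta$ therefore gives

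$$E\Theta'-\Theta\le\sum_n\langle r_n,q_n\rangle-R(\delta)+\delta N.\tag{7}$$

Summing (7) over blocks and using $\Theta\ge0$ proves the reward bound.

By (7), $E\Theta$ grows by at most $(1+\delta)N$ per block. Markov's inequality gives $P(\|\mu_{n,i^2T_1}\|_2>i^{7/4})=O(i^{-3/2})$, with a constant that does not depend on $i$. The debts have bounded increments, so the Borel–Cantelli lemma gives $\mu_{n,T}/T\to0$ almost surely. Finally, the update rule implies

$$\sum_{t<T}h_n(s_{n,t},a_{n,t})\le\mu_{n,T}/\theta.\tag{8}$$

Hence the constraints hold almost surely. Since $h_n$ is bounded, they also hold in expectation. ∎

## Appendix D. Proof of Theorem 2

For (a), we have $w_n=L_n$. Combine Lemma 4(a) with Lemma 2(b), and note that $7\sqrt3<13$.

For (b), we may assume $J\ge1$, so that $\xi\le1$. Below, $M$ denotes constants that depend only on $(k,J,L,d,\alpha,\xi)$. At the start of a block, put

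$$u_n=\|\mu_n\|_2\ \ (1\le n\le N),\qquad u_0=\Lambda\Big(\frac1N\sum_{n\ge1}u_n^2\Big)^{1/2},\qquad u_*=\max_{0\le n\le N}u_n .$$

We first choose $\Lambda\ge1$ large, then $M_1\ge2\Lambda\sqrt J$ large, and finally take $N$ large and $\epsilon$ small.

*Step 1: Nearly maximal terms decrease.* We claim that

$$u_*\ge M_1\ \text{ and }\ u_n\ge u_*/2\quad\Longrightarrow\quad Eu_n'-u_n\le-\xi\epsilon^2/4.\tag{9}$$

Since $u'-u\le(u'^2-u^2)/(2u)$, it suffices to prove $Eu_n'^2-u_n^2\le-\xi\epsilon^2u_n/2$.

First let $n\ge1$. Then $u_n\ge\Lambda$, so $w_n\le2L\sqrt J\,u_n$ and

$$W/N\le L(1+\sqrt J\,u_0/\Lambda)\le3L\sqrt J\,u_n/\Lambda.$$

Apply Lemma 4(b) to a solution with margin $\xi$:

$$\mu_n\cdot\langle h_n,q_n\rangle\le1-\xi u_n+\Big(20L\sqrt{6dJ/(\alpha\Lambda)}+2M_0L\sqrt J\,\epsilon\Big)u_n\le-\xi u_n/2 .$$

The claim now follows from (5).

Next let $n=0$. Then $w_{\max}\le4L\sqrt J\,u_0$ and

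$$\sum_{m\ge1}\|\mu_m\|_1\ge\sum_{m\ge1}u_m^2/u_*\ge Nu_0/(2\Lambda^2).$$

By (6) and Lemma 2(b),

$$E\Theta'-\Theta\le N-\frac{\xi Nu_0}{2\Lambda^2}+4L\sqrt J\,Nu_0\Big(7\sqrt{\kappa/N}+M_0\epsilon\Big)\le-\frac{\xi Nu_0}{4\Lambda^2}.$$

Since $u_0^2=2\epsilon^2\Lambda^2\Theta/N$, this proves (9).

*Step 2: The largest debt.* Over one block, each $u_n$ changes by at most $\Lambda\sqrt J\epsilon^2$. Put

$$\nu=\frac{\xi}{8\Lambda^2J},\qquad\zeta=\frac{\nu}{\epsilon^2},\qquad\omega=\frac{\nu\xi}8,\qquad G=\sum_{n=0}^Ne^{\zeta u_n}.$$

Then $|\zeta(u_n'-u_n)|\le1$. For $|z|\le1$ we have $e^z\le1+z+z^2$. So a term of $G$ covered by (9) is multiplied, in expectation, by at most

$$1-\nu\xi/4+\nu^2\Lambda^2J=1-\omega.$$

Every other term is at most $e^{\zeta M_1}+\sqrt G$, and it grows by a factor of at most $e$. Thus

$$EG'\le(1-\omega)G+e(N+1)\big(e^{\zeta M_1}+\sqrt G\big)\le(1-\omega/2)G+MN^2e^{\zeta M_1}.$$

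Initially $u_*\le M_1$. Hence $EG\le MN^2e^{\zeta M_1}$ at the start of every block. By Jensen's inequality,

$$Eu_*\le M(1+\epsilon^2\ln N),\qquad Ew_{\max}\le M(1+\epsilon^2\ln N).\tag{10}$$

With (8), this proves the bound on the cumulative excess penalty. The bounded exponential moment and the Borel–Cantelli lemma give $\mu_{n,T}/T\to0$ almost surely. So the constraints hold almost surely.

*Step 3: Reward.* Let $T\ge\epsilon^{-10}$. A final incomplete block affects $\mathrm{Rew}(T)$ by at most $\epsilon^3N$, so we discard it. There are at least $\epsilon^{-3}$ complete blocks. The initial value of $\Theta$, divided by their number, is at most $J\epsilon N$.

Let $\overline W$ be the average of $EW$ over these blocks. By Lemma 2(b), (10) and the Cauchy–Schwarz inequality, the average of $E\sqrt{W\Gamma(\vec w)}$ is at most

$$M\sqrt{\overline W\,(1+\epsilon^2\ln N)\ln N}.$$

Averaging (6) with margin $\xi$ gives

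$$\xi(\overline W/L-N)\le MN+M\sqrt{\overline W}\,\ln N+M_0\epsilon\overline W.$$

For small $\epsilon$, this implies $\overline W\le MN$. Averaging (6) with margin $0$ now gives

$$R(0)-\mathrm{Rew}(T)\le M\sqrt{N(1+\epsilon^2\ln N)\ln N}+M\epsilon N\le M\big(\sqrt{N\ln N}+\epsilon N\big).\qquad∎$$

## Appendix E. Proof of Corollary 1

Let $T_0$ bound the initial ages. For large $i$, all arms are in stage $i$ during a common interval of at least $i^{11}-T_0$ slots. At the start of this interval, every debt is at most $T_0i^{-9}\le1$.

Apply Theorem 1 or Theorem 2(b) to the complete blocks in the interval. The other $O(T_0+i^7)$ slots of the stage are negligible. The reward per slot in stage $i$ is then at least the claimed value minus $O(N/i)$.

In case (a), inequality (7) gives $E\Theta=O(Ni^4)$ at the end of the interval. By (8), the expected excess penalty of an arm in the stage is $O(\sqrt N\,i^{10})$. In case (b) it is $O(i^9\ln N)$. Both are $o(i^{11})$. Each stage is a vanishing fraction of the elapsed time, so the corollary follows. ∎

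For unconstrained arms in the setting of Definition 5, apply Theorem 2(a) to the same intervals. The loss per arm in stage $i$ is $O(\sqrt{\ln K/K}+1/i)$, with a constant independent of $K$ and $i$. Hence staged PAR is fluid optimal.

## Appendix F. Proof of Theorem 3

We use two published results.

- **Sensitivity [5].** Fix an integer constraint matrix and an objective. Suppose the integer program has finite optima for two right-hand sides $b$ and $b'$. Then every optimal solution for $b$ is within distance $O(\|b-b'\|_\infty+1)$ of an optimal solution for $b'$.
- **Incidences [3, Theorem C].** Consider a bipartite graph with $V$ vertices, each labeled by a real vector. Suppose adjacency is a fixed Boolean combination of a fixed number of linear inequalities in the two labels. If the graph contains no $K_{2,2}$, then it has $O(V^{1+\varepsilon})$ edges for every $\varepsilon>0$.

*The arms.* A *line arm* has parameters $\alpha\in(0,1)$ and $v\in(0.9,1)$. In slot $t$ it needs resource $o_t\in\{1,2\}$. The needs are i.i.d. with $P(o_t=1)=\alpha$. Let $b_t=\mathbb I(a_t=o_t)$. The state is $(o_t,b_{t-1})$, and the reward is $v\,b_{t-1}b_t$. Two copies with common future needs and common actions meet within two slots, so $L=3$ suffices.

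A *point arm* has one state and a parameter $u\in(0.9,1)^2$. It earns $u_j$ from resource $j$, and nothing when idle.

We pair these arms, with capacities $\alpha K$ and $(1-\alpha)K$. Put $\bar u=\alpha u_1+(1-\alpha)u_2$. Giving all capacity to either type shows that $R(0)\ge K\max\{v,\bar u\}$. Suppose, for a contradiction, that every such pair has fluid optimal indices.

*Locking.* The *prescribed action* of a line arm is its current need. That of a point arm is to idle.

Let $X$ and $Y$ be nonempty sets of internal states of the line arm and the point arm, respectively. Call $(X,Y)$ *compatible* if there are prices $\lambda_1,\lambda_2\ge0$, with $\lambda_0=0$, such that the prescribed action maximizes $I_m(a)-\lambda_a$ for every $m$ in $X$ or $Y$.

Given starting states $m$ and $m'$ of the two arms, let $X_t$ and $Y_t$ be the sets of states reachable in exactly $t$ steps under prescribed actions. The two arms *lock* if, for some $m$ and $m'$, the pair $(X_t,Y_t)$ is compatible for all $t\ge1$.

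*Step 1: If $v>\bar u$, the arms lock.* Suppose they do not. There are finitely many starting pairs, so there is a $T_0$ such that each pair becomes incompatible at some time $t\le T_0$.

Fix any slot $t_0$. Let $m$ and $m'$ be the most common internal states of the two types at $t_0$. Each is held by $\Omega(K)$ arms. Let $t$ be their incompatible time. Give each of these arms a shadow that always receives the prescribed action. The shadow coincides with the arm until the arm first receives a different action. The shadows are independent Markov chains.

For large $K$, with probability at least $1/2$, every state of $X_t$ and $Y_t$ is occupied by $\Omega(K)$ shadows at time $t_0+t$. The constants do not depend on $t_0$ or on the past.

The max-weight problem is a transportation problem. So its solution is supported by nonnegative prices, at which every arm receives a best action. By incompatibility, the prescribed action is not a best action in some state of $X_t$ or $Y_t$. Every arm whose shadow is in that state receives a non-prescribed action at or before time $t_0+t$.

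The total capacity is $K$. So in every slot, the number of served point arms is at most the number of unmet needs. It follows that the expected number $\mathcal U$ of unmet needs in $T$ slots is $\Omega(KT)$ for large $K$ and $T$.

We now convert unmet needs into lost reward. Put $\beta=(v-\bar u)/2$ and $\pi_j=u_j+\beta$. Then $|v-\pi_j|\le v/2$. Charge $\pi_j$ for each use of resource $j$. The total charge in a slot is at most $K(v-\beta)$, and point arms have nonpositive net reward. The net reward of a line arm is at most

$$\begin{aligned}v\,b_{t-1}b_t-\pi_{o_t}b_t&=(v-\pi_{o_t})b_{t-1}+(v-\pi_{o_t})(b_t-b_{t-1})-v(b_t-b_{t-1})^+\\&\le(v-\pi_{o_t})b_{t-1}-\tfrac v2(b_t-b_{t-1}).\end{aligned}$$

For $t\ge1$ the first term has mean $\beta Eb_{t-1}$, and the second term telescopes. Hence

$$T\,\mathrm{Rew}(T)\le vKT-\beta\,\mathcal U+O(K).$$

This contradicts fluid optimality.

*Step 2: If $v<\bar u$, the arms do not lock.* Suppose they lock from $m$ and $m'$. Start each type in its one-step distribution from $m$ or $m'$, rounded to integer counts. Call an arm *good* if it has always received its prescribed action. Break ties so that as many arms as possible stay good.

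We show by induction that, at each fixed time, all but $o(K)$ arms are good, in probability. Suppose this holds at the current time. The states of the good arms lie in a compatible pair. So their prescribed allocation is optimal for the max-weight problem that contains only the good arms and has capacities equal to their demands.

By the law of large numbers, these demands are $\alpha K+o(K)$ and $(1-\alpha)K+o(K)$. Write the max-weight problem as an integer program whose variables count the arms in each internal state that receive each action. Its matrix and objective do not depend on $K$. The right-hand sides of the true problem and the reduced problem differ by $o(K)$. By the sensitivity theorem, some optimal allocation of the true problem keeps all but $o(K)$ arms good. This completes the induction.

Thus $\mathrm{Rew}(T)\le vK+o(K)$ for every fixed $T$, while $R(0)\ge\bar uK$. This again contradicts fluid optimality.

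*Step 3: Locking is decided by comparisons.* The prices that support the prescribed actions in $X$ form a polyhedron defined by difference constraints. This polyhedron is closed under coordinatewise maxima. Let $\phi_j(X)\in[-\infty,\infty]$ be the supremum of $\lambda_j$ over it. Then $(X,Y)$ is compatible exactly when

$$\phi_j(X)\ge I_{m'}(j)-I_{m'}(0)\qquad\text{for all }m'\in Y\text{ and }j=1,2.$$

The left side depends only on the line arm, and the right side only on the point arm. Applying $\arctan$ to both sides makes them finite.

Define the *shape* of a finite index to be its labeled graph of possible transitions under prescribed actions. There are countably many shapes, and the two shapes determine all the sets $X_t$ and $Y_t$. So for fixed shapes, locking is a fixed Boolean function of a fixed number of these comparisons.

*Step 4: Too many incidences.* Identify $(\alpha,v)$ with the line $\alpha u_1+(1-\alpha)u_2=v$. By the Baire category theorem, the line arms of some one shape are dense in a nonempty open set $\mathcal O$ of lines. The points of $(0.9,1)^2$ that lie on a line of $\mathcal O$ form a nonempty open set. By the same theorem, the point arms of some one shape are dense in a nonempty open subset $\mathcal O'$ of it. Choose $u^0\in\mathcal O'$ and a line of $\mathcal O$ through $u^0$. Let $\mathbf t$ and $\mathbf n$ be its unit tangent and normal.

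Take the configuration of Elekes [6]. Its points are $\{1,\dots,n\}\times\{1,\dots,2n^2\}$. Its lines are $z_2=iz_1+i'$, for integers $1\le i\le n$ and $1\le i'\le n^2$. It has $3n^3$ objects and $n^4$ incidences, and its incidence graph contains no $K_{2,2}$. For small $\beta>0$, the affine map

$$z\mapsto u^0+\beta z_1\mathbf t+\beta^2z_2\mathbf n$$

sends all the points into $\mathcal O'$ and all the lines into $\mathcal O$.

Replace each image line $(\alpha,v)$ by the two lines $(\alpha,v\pm\beta')$. Choose $\beta'$ so small that both lie in $\mathcal O$ and the closed strip between them contains only the incident points. Then perturb all points and lines into the two dense families, without changing which side of any line any point is on.

By Steps 1 and 2, a point was incident to a line exactly when it locks with the upper line and does not lock with the lower line. By Step 3, this is a fixed Boolean combination of comparisons, and their number does not depend on $n$. The incidence theorem gives $n^4=O(n^{3+3\varepsilon})$, which is false for $\varepsilon<1/3$. ∎
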